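# A SHARP THRESHOLD FOR FITTING A PRESET MARGIN BAND WITH LINEAR CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The optimal margin distribution network is trained to move its gradient-normalized margins into a preset band $r\pm\theta$. We determine how closely an efficient algorithm can meet this target for two-class linear models. Suppose that some classifier places all $m$ training margins in the band. A known semidefinite rounding scheme then fits a band that is $(1+o(1))\sqrt{2\ln m}$ times wider. We prove that this factor is optimal, including its constant, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$. Under the same assumption, below this threshold, the best guaranteed fraction of margins outside $r\pm t\theta$ is $e^{-t^2/2}$, up to a factor $m^{\varepsilon}$ for any fixed $\varepsilon>0$. Assuming only $\mathrm P\ne\mathrm{NP}$, we rule out the widening factor $(\ln m)^{1/2-\varepsilon}$. The same thresholds hold for approximating the width of a symmetric point set. For that problem, the best earlier lower bound known to us was $(\log m)^{\delta}$ for an unspecified $\delta>0$.

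## 1 INTRODUCTION

Support vector machines control a classifier through its smallest margin. Later margin theory, notably Gao & Zhou (2013), drew attention to the mean and variance of the margins. Zhang & Zhou (2016) turned these two statistics into the optimal margin distribution machine (ODM), a convex program that penalizes margins on both sides of a band.

Lyu et al. (2018) carry this idea to neural networks in the optimal margin distribution network (ODN). They divide each score difference by the norm of its input gradient, following Elsayed et al. (2018), and they fix the center $r$ and half-width $\theta$ of the band before training. Their loss is meant to collect as many margins as possible in the band, and their generalization bound charges for the fraction left outside. This raises the question of how much a better optimizer, or a better surrogate loss, could reduce that fraction.

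The question is already nontrivial for linear models. Normalization confines the weights to a sphere, and the upper edge of the band prevents us from replacing the sphere by a ball. What results is closely related to computing the width of a point set. The rounding method of Nemirovski et al. (1999) approximates the width of $m$ points within $O(\sqrt{\log m})$. Brieden (2002) proves that every constant factor is NP-hard. Varadarajan et al. (2007) exclude a factor $(\log m)^{\delta}$, for some $\delta>0$, unless NP has quasi-polynomial algorithms. When the largest deviation is replaced by an $L_p$ average with fixed $p>2$, Guruswami et al. (2016) obtain the optimal constant. To our knowledge, the gap between $(\log m)^\delta$ and $\sqrt{\log m}$ has remained open.

In this paper, we close the gap for both problems. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, the threshold is $\sqrt{2\ln m}$. We construct samples on which it is hard to tell whether some classifier has zero ODN loss or every classifier has margin tails that are, up to a factor $m^\varepsilon$, at least Gaussian. A second, deterministic reduction shows that the exponent $1/2$ is optimal if $\mathrm P\neq\mathrm{NP}$.

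Our first reduction follows the plan of Guruswami et al. (2016): impose consistency by linear equations, and detect spread-out vectors with sign vectors. It also uses smoothed parallel repetition (Khot, 2002) and the covering idea of Khot & Saket (2006). A logarithmic threshold requires much smaller instances than a constant one does. We obtain them through a change of measure, which makes the spreading improve exponentially with the number of repetitions, and by sampling the sign vectors.

## 2 MARGIN BAND FITTING

Let $\mathbb S=\{(\boldsymbol x_i,y_i)\}_{i=1}^m$, with $\boldsymbol x_i\in\mathbb Q^d$ and $y_i\in\{\pm1\}$. The dimension is part of the input, and the input norms are unrestricted. If the two class scores are linear and their difference is $\langle\boldsymbol w,\boldsymbol x\rangle$, with $\boldsymbol w\ne0$, the gradient-normalized margin is

$$\gamma_i(\boldsymbol w)=\frac{y_i\langle\boldsymbol w,\boldsymbol x_i\rangle}{\|\boldsymbol w\|_2}.$$

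For hyper-parameters $r>\theta>0$ and $\mu>0$, the ODN loss is

$$\ell_{r,\theta,\mu}(\gamma)=\frac{(r-\theta-\gamma)_+}{r-\theta}+\frac{\mu\,(\gamma-r-\theta)_+^2}{(r+\theta)^2}.$$

It vanishes exactly when $|\gamma-r|\le\theta$. The generalization bound of Lyu et al. (2018) uses its counting version,

$$\widehat L_{r,\theta}(\boldsymbol w)=\frac1m\,\#\{i:|\gamma_i(\boldsymbol w)-r|\ge\theta\}.$$

We call $\mathbb S$ *realizable* if $\widehat L_{r,\theta}(\boldsymbol w)=0$ for some $\boldsymbol w$. Given a realizable sample, an algorithm must return a linear classifier, by any method. We evaluate it by $\widehat L_{r,t\theta}$, where $t$ is the *widening factor*. This quantity is defined by the same formula even if $t\theta\ge r$.

The following benchmark adapts the rounding of Nemirovski et al. (1999) to a band that is not centered at zero. As is customary for semidefinite programming, we ignore arbitrarily small numerical errors in its statement.

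**Proposition 1.** *Let $r\ge0$ and $\theta>0$. Given a sample on which some classifier has all margins in $[r-\theta,r+\theta]$, a randomized polynomial-time algorithm returns $\boldsymbol w$ with*

$$\mathbb E\,\widehat L_{r,t\theta}(\boldsymbol w)\le 2e^{-(t^2-1)/2}\qquad\text{for all }t\ge0.\tag{1}$$

*In particular, for $t=\sqrt{1+2\ln(4m)}$, the loss is zero with probability at least $1/2$.*

The proof is in Appendix A.

## 3 ANALYSIS

We first recall the hardness framework. A *projection game* consists of a bipartite multigraph, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. Its value is the largest fraction of edges with $\pi_e(a_u)=b_v$, over all labelings $a$ of the left vertices and $b$ of the right vertices. We use three published results.

- **PCP theorem** (Arora et al., 1998). There are a constant $\varepsilon_0>0$ and a polynomial-time map from 3SAT formulas to formulas with three distinct variables per clause. It preserves satisfiability, and it sends unsatisfiable formulas to *far* formulas, in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.
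- **Parallel repetition** (Raz, 1998; in this form, Dinur & Steurer, 2014). If a projection game has value at most $\delta<1$, its $j$-fold repetition has value at most $\big(2\sqrt\delta/(1+\delta)\big)^{j/2}$.
- **Low-error games** (Moshkovitz & Raz, 2010). There is a constant $C$ such that, for $1/n\le\delta\le1/2$, 3SAT on inputs of size $n$ reduces to distinguishing value $1$ from value at most $\delta$ in projection games with $\mathrm{poly}(n)$ edges and $\ln|\Sigma|\le\delta^{-C}$. The reduction takes time $\mathrm{poly}(n,|\Sigma|)$.

In the clause–variable game of a formula, one player receives a random clause and returns an assignment satisfying it. The other receives a random variable of that clause and must agree on its value. For a far formula this game has value at most $1-\varepsilon_0/3$. Its $j$-fold repetition therefore has value at most $\rho^j$, for an absolute constant $\rho<1$.

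Both of our reductions pass through the following object.

**Definition 1.** *(Test System). A test system is a rational linear subspace $\mathcal V$, with a norm $\|\cdot\|$ given by a rational positive definite quadratic form, together with rational linear functionals $\tau_1,\dots,\tau_Q$ on $\mathcal V$. A nonzero $\phi\in\mathcal V$ passes if $|\tau_i(\phi)|\le\|\phi\|$ for every $i$.*

**Lemma 1.** *Given a test system, rational $r>\theta>0$ and an integer $T\ge1$, one can construct in polynomial time a linearly separable sample of size $m=2Q$ with the following properties.*

*(a) If some vector passes, the sample is realizable.*

*(b) For every $\boldsymbol w\ne0$, either $\widehat L_{r,T\theta}(\boldsymbol w)\ge1/2$, or there is a unit vector $\phi\in\mathcal V$ such that*

$$\widehat L_{r,t\theta}(\boldsymbol w)\ge\frac1{2Q}\,\#\{i:|\tau_i(\phi)|\ge t+1\}\qquad\text{for all }t\in[0,T].$$

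Next we attach a space to a formula with $N$ clauses and an integer $k$. Let $u=(C_1,\dots,C_k)$ be a tuple of clauses. We write $S\subseteq u$ when $S=(S_1,\dots,S_k)$ and each $S_j$ is a set of variables of $C_j$. A *local assignment* is a tuple $a=(a_1,\dots,a_k)$, where $a_j$ gives values $\pm1$ to the variables of $C_j$. Different coordinates are not required to agree on shared variables, so there are $R=8^k$ local assignments. Put $\chi_S(a)=\prod_j\prod_{x\in S_j}a_j(x)$.

**Definition 2.** *(Local Tables). Let $\phi$ be a real function on the set of all tuples $S$ such that $S\subseteq u$ for some $u$. Its table at $u$ is the vector $f_u\in\mathbb R^R$ given by*

$$f_u(a)=\mathbb E_{S\subseteq u}\big[\phi(S)\chi_S(a)\big].$$

*The space $\mathcal V_k$ consists of those $\phi$ for which $f_u(a)=0$ whenever some $a_j$ violates $C_j$. Its norm is*

$$\|\phi\|^2=\mathbb E_u\mathbb E_{S\subseteq u}\,\phi(S)^2=\mathbb E_u\|f_u\|_2^2.$$

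All expectations here are uniform, and the last equality is Parseval's identity. A satisfying assignment $\sigma$ gives the unit vector $\phi(S)=\chi_S(\sigma)$, each of whose tables is a standard basis vector. For a far formula, in contrast, the tables have small entries on average.

**Lemma 2.** *There is an absolute constant $c_0>0$ such that, for every far formula, every $k$ and every $\phi\in\mathcal V_k$,*

$$\mathbb E_u\|f_u\|_\infty\le e^{-c_0k}\,\|\phi\|.$$

A basis vector has inner product $\pm1$ with every sign vector. A unit vector with small entries has Gaussian tails against a random sign vector. By the exponential rate in Lemma 2, $k=O(\log T)$ suffices to follow these tails out to $T$ standard deviations.

**Lemma 3.** *Let $T\ge10$ and $k\ge(7/c_0)\ln T$, and let $\xi$ be uniform in $\{\pm1\}^R$. For every far formula and every unit $\phi\in\mathcal V_k$, there is a tuple $u$ with*

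$$\Pr\big[\langle f_u,\xi\rangle\ge t\big]\ge e^{-(t+7)^2/2}\qquad\text{for all }t\in[0,T].$$

Combining the three lemmas with a random selection of sign vectors gives our main result.

**Theorem 1.** *(Sharp Threshold). Fix rational $r>\theta>0$ and $\varepsilon\in(0,1)$. A randomized reduction, running in time $n^{O(\log\log n)}$, maps each 3SAT formula of sufficiently large size $n$ to a sample of some size $m$, with the following properties. If the formula is satisfiable, the sample is realizable. Otherwise, with probability at least $0.99$,*

$$\widehat L_{r,t\theta}(\boldsymbol w)\ge m^{-\varepsilon}e^{-t^2/2}\qquad\text{for all }\boldsymbol w\ne0\text{ and }0\le t\le(1-\varepsilon)\sqrt{2\ln m}.\tag{2}$$

*In particular, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, no randomized polynomial-time algorithm attains zero loss at widening factor $(1-\varepsilon)\sqrt{2\ln m}$ with constant probability on every realizable sample.*

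Appendix B contains the proofs of the lemmas and the theorem.

**Remark.** *The bounds (1) and (2) have the same exponent. If the band is widened by $\alpha\sqrt{2\ln m}$, for fixed $0<\alpha<1$, rounding leaves $O(m^{1-\alpha^2})$ points outside it. Under the assumption of Theorem 1, no efficient algorithm guarantees a smaller exponent. The result has the same form as the $\ln n$ threshold for set cover of Feige (1998), and uses the randomized version of his assumption. For constant $t$, inequality (2) gives only a fraction of order $m^{-\varepsilon}$; we do not prove hardness for a constant fraction.*

A different test system gives a deterministic polynomial-time reduction, at the cost of an arbitrarily small loss in the exponent.

**Theorem 2.** *(NP-Hardness). Fix rational $r>\theta>0$ and $\varepsilon\in(0,1/2)$, and put $t=(\ln m)^{1/2-\varepsilon}$. It is NP-hard to distinguish realizable samples from samples on which $\widehat L_{r,t\theta}(\boldsymbol w)>0$ for every $\boldsymbol w\neq0$.*

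This theorem is proved in Appendix C.

## 4 CONSEQUENCES AND SCOPE

### 4.1 WIDTH OF A POINT SET

The width of a symmetric set $\{\pm\boldsymbol p_i\}$ of $m$ points is $2\min_{\|\boldsymbol w\|_2=1}\max_i|\langle\boldsymbol p_i,\boldsymbol w\rangle|$. Computing it is equivalent to maximizing the Euclidean norm over $\{\boldsymbol w:|\langle\boldsymbol p_i,\boldsymbol w\rangle|\le1\text{ for all }i\}$. Proposition 1, with $r=0$ and a search over $\theta$, recovers the approximation factor $(1+o(1))\sqrt{2\ln m}$.

**Corollary 1.** *For every fixed $\varepsilon\in(0,1/2)$, approximating this width within $(\ln m)^{1/2-\varepsilon}$ is NP-hard. It cannot be approximated within $(1-\varepsilon)\sqrt{2\ln m}$ in randomized polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$.*

The proof is at the end of Appendix C. Compared with Varadarajan et al. (2007), the first statement reaches every exponent below $1/2$ under a weaker assumption. The second identifies the leading constant.

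### 4.2 THE ROLE OF THE PRESET MEAN

Our lower bounds concern the training target. They do not say that classification is hard, since the samples of Lemma 1 are separated by their first coordinate. Nor do they apply to learners that return nonlinear networks.

For two classes, the difficulty comes from presetting $r$. If $r$ is free, the smallest ratio $\theta/r$ is found by a linear program: minimize $\kappa$ subject to $1\le y_i\langle\boldsymbol w,\boldsymbol x_i\rangle\le\kappa$. Thus, under the assumption of Theorem 1, $\sqrt{2\ln m}$ is the exact worst-case price of prescribing the center of the normalized margins.

For three classes, freeing $r$ no longer helps. The margin of $(\boldsymbol x,y)$ is now $\langle\boldsymbol w_y-\boldsymbol w_j,\boldsymbol x\rangle/\|\boldsymbol w_y-\boldsymbol w_j\|_2$, where $j$ is the highest-scoring wrong class, with ties broken by index.

**Proposition 2.** *For three-class linear models, it is NP-hard to decide whether all margins can be made equal and positive. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a classifier whose ratio $\theta/r$ is within any finite factor of the smallest one.*

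The short proof in Appendix D adapts the reduction for mixed linear regression of Yi et al. (2014).

## 5 CONCLUSIONS

A preset band for normalized margins may be attainable and still be out of reach of efficient training. For two-class linear models, and under the stated complexity assumption, the best general guarantee is a Gaussian tail around the center of the band, up to a factor $m^\varepsilon$. Semidefinite rounding already provides it. Two questions remain open: whether the constant in $\sqrt{2\ln m}$ follows from $\mathrm P\ne\mathrm{NP}$ alone, and what fraction of the sample can be fitted at a constant widening factor.

## A PROOF OF PROPOSITION 1

Put $\boldsymbol z_i=y_i\boldsymbol x_i$. Find a vector $\boldsymbol b$ and a matrix $\Lambda\succeq0$ with

$$\|\boldsymbol b\|_2^2+\operatorname{tr}\Lambda=1,\qquad(\langle\boldsymbol b,\boldsymbol z_i\rangle-r)^2+\boldsymbol z_i^\top\Lambda\boldsymbol z_i\le\theta^2\quad\text{for all }i.$$

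This is a semidefinite program in $\boldsymbol b$ and $\Lambda+\boldsymbol b\boldsymbol b^\top$. The promised classifier, normalized and taken with $\Lambda=0$, is feasible.

Let $(\lambda_j,\boldsymbol q_j)$ be an orthonormal eigendecomposition of $\Lambda$. Set $\boldsymbol g=\sum_j\xi_j\sqrt{\lambda_j}\,\boldsymbol q_j$, with independent uniform signs $\xi_j$. Then $\|\boldsymbol b+\boldsymbol g\|_2^2+\|\boldsymbol b-\boldsymbol g\|_2^2=2$ and $\|\boldsymbol b\|_2\le1$. So $\boldsymbol w=\boldsymbol b+s\boldsymbol g$ is a unit vector for some $s\in[-1,1]$. The algorithm returns it.

Write $\alpha_i=|\langle\boldsymbol b,\boldsymbol z_i\rangle-r|$ and $\sigma_i^2=\boldsymbol z_i^\top\Lambda\boldsymbol z_i$. Inequality (1) is trivial for $t\le1$. For $t>1$, Cauchy–Schwarz gives $\alpha_i+\sigma_i\sqrt{t^2-1}\le t\theta$. Therefore $|\gamma_i(\boldsymbol w)-r|\ge t\theta$ requires $\sigma_i>0$ and $|\langle\boldsymbol g,\boldsymbol z_i\rangle|\ge\sigma_i\sqrt{t^2-1}$. By Hoeffding's inequality this has probability at most $2e^{-(t^2-1)/2}$. Averaging over $i$ proves (1), and a union bound proves the last claim. ∎

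## B PROOFS OF LEMMAS 1–3 AND THEOREM 1

**Proof of Lemma 1.** Let $\eta=1/(2T+2)$. Compute a rational orthogonal basis of $\mathcal V$ by Gram–Schmidt, and rescale it rationally so that all its norms lie in $[1-\eta,1]$. This gives a linear bijection $J:\mathbb R^{\dim\mathcal V}\to\mathcal V$ with

$$(1-\eta)\|\boldsymbol w'\|_2\le\|J\boldsymbol w'\|\le\|\boldsymbol w'\|_2.\tag{3}$$

Define $\boldsymbol p_i$ by $\langle\boldsymbol p_i,\boldsymbol w'\rangle=\tau_i(J\boldsymbol w')$, and let $A=(r+T\theta)/\eta$. For each $i$ and each $y\in\{\pm1\}$, include the point $(yA,\theta\boldsymbol p_i)$ with label $y$. The first coordinate separates this sample. A unit classifier $\boldsymbol w=(w_0,\boldsymbol w')$ has the two margins $Aw_0\pm\theta\tau_i(J\boldsymbol w')$ on pair $i$. The larger of their distances from $r$ is

$$|Aw_0-r|+\theta\,|\tau_i(J\boldsymbol w')|.\tag{4}$$

(a) Suppose $\phi$ passes. Take $w_0=r/A\in(0,1)$, and take $\boldsymbol w'$ parallel to $J^{-1}\phi$ with norm $\sqrt{1-w_0^2}$. Then (4) is at most $\theta\|\boldsymbol w'\|_2<\theta$ for every $i$.

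(b) If $|w_0|>\eta$, then (4) exceeds $T\theta$ for every $i$, which gives the first alternative. Otherwise $\|J\boldsymbol w'\|\ge(1-\eta)^2\ge T/(T+1)$. Put $\phi=J\boldsymbol w'/\|J\boldsymbol w'\|$. Whenever $|\tau_i(\phi)|\ge t+1$ and $t\le T$, expression (4) is at least $\theta(t+1)T/(T+1)\ge t\theta$. ∎

**Proof of Lemma 2.** For each $u$, choose a local assignment $a_u$ satisfying all its clauses and a sign $s_u$ such that $s_uf_u(a_u)=\|f_u\|_\infty$. This is possible because $f_u$ vanishes on the other assignments. Draw $u$ uniformly and then $S\subseteq u$ uniformly, and define

$$g(S)=\mathbb E\big[s_u\chi_S(a_u)\mid S\big]\in[-1,1].$$

By Definition 2 and Cauchy–Schwarz,

$$\mathbb E_u\|f_u\|_\infty=\mathbb E[\phi(S)g(S)]\le\|\phi\|\,(\mathbb E g^2)^{1/2}.\tag{5}$$

We bound $\mathbb Eg^2$ through a second experiment, whose expectation we denote by $\mathbb E'$. Let $\beta=(1-\rho)/8$, and draw $u$ uniformly. Independently for each $j$, let $B_j$ consist of one random variable of $C_j$ with probability $\beta$, and of all three variables otherwise. Finally let $S_j$ be a uniform subset of $B_j$.

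Given $C_j$, the probability of $S_j$ is now $\frac18(1-\beta+\beta\nu(S_j))$. Here $\nu$ equals $4$ on the empty set, $4/3$ on singletons and $0$ on larger sets. So the density of the second law of $(u,S)$ with respect to the first is

$$\omega(S)=\prod_{j=1}^k\big(1-\beta+\beta\nu(S_j)\big).$$

This density depends only on $S$. The conditional law of $u$ given $S$, and hence the function $g$, is therefore the same in both experiments.

In the second experiment, $u$ and $S$ are independent given $B$. Let $u'$ be a further independent copy of $u$ given $B$. Jensen's inequality and the orthogonality of characters give

$$\begin{aligned}\mathbb E[\omega g^2]=\mathbb E'g^2&\le\mathbb E'\Big[\big(\mathbb E'[s_u\chi_S(a_u)\mid B,S]\big)^2\Big]\\&=\mathbb E'\big[s_us_{u'}\chi_S(a_u)\chi_S(a_{u'})\big]\\&\le\Pr\big[a_u\text{ and }a_{u'}\text{ agree on }B_j\text{ for every }j\big].\end{aligned}$$

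Condition on the set $I=\{j:|B_j|=1\}$ and on the clauses of $u$ outside $I$. We obtain a strategy for the $|I|$-fold clause–variable game. The first player knows $u$ and answers according to $a_u$. The second knows $B$, samples $u'$ privately and answers according to $a_{u'}$. They agree with probability at most $\rho^{|I|}$, so

$$\mathbb E[\omega g^2]\le(1-\beta+\beta\rho)^k\le e^{-8\beta^2k}.\tag{6}$$

Under the first law the $S_j$ are independent, and $\nu(S_j)$ has mean $1$ and variance $5/3$. Apply $1/(1+x)\le1-x+2x^2$, valid for $x\ge-1/2$, to $x=\beta(\nu(S_j)-1)$. This yields

$$\mathbb E[1/\omega]\le\big(1+\tfrac{10}3\beta^2\big)^k\le e^{4\beta^2k}.\tag{7}$$

Since $|g|\le1$, Cauchy–Schwarz with (6) and (7) gives

$$(\mathbb Eg^2)^2\le\mathbb E[\omega g^2]\,\mathbb E[1/\omega]\le e^{-4\beta^2k}.$$

Substituting in (5) proves the lemma with $c_0=\beta^2$. ∎

**Proof of Lemma 3.** We begin with a standard exponential tilting estimate. If $t\ge0$, $\|f\|_2=1$ and $\|f\|_\infty\le(t+3)^{-2}$, then

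$$\Pr[\langle f,\xi\rangle\ge t]\ge e^{-(t+5)^2/2}.\tag{8}$$

To prove it, put $X=\langle f,\xi\rangle$ and $\lambda=t+3$, so that $\sum_af(a)^4\le\lambda^{-4}$. For $x\ge0$ we have $x-x^3/3\le\tanh x\le x$, and hence $\ln\cosh x\ge x^2/2-x^4/12$. Thus $\mathbb Ee^{\lambda X}\ge e^{\lambda^2/2-1/12}$.

Under the law with density proportional to $e^{\lambda X}$, the signs remain independent. The variance of $X$ is at most $1$, and its mean $\sum_af(a)\tanh(\lambda f(a))$ lies in $[\lambda-1,\lambda]$. By Chebyshev's inequality, $X\in[\lambda-3,\lambda+2]$ with tilted probability at least $3/4$. Undoing the tilt,

$$\Pr[X\ge t]\ge\tfrac34\,e^{\lambda^2/2-1/12-\lambda(\lambda+2)}\ge e^{-(\lambda+2)^2/2},$$

which is (8).

Now consider the tables of $\phi$. Suppose first that $\|f_u\|_2\ge2T$ for some $u$. The sum $X=\langle f_u,\xi\rangle$ satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality and symmetry give $\Pr[X\ge T]\ge3/32$, which suffices.

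Otherwise every table has norm below $2T$. Lemma 2 gives $\mathbb E_u\|f_u\|_\infty\le T^{-7}$, so at most a $T^{-4}$ fraction of the tables have $\|f_u\|_\infty>T^{-3}$. They contribute at most $4T^{-2}\le1/T$ to $\mathbb E_u\|f_u\|_2^2=1$. Hence some $u$ has

$$\|f_u\|_\infty\le T^{-3}\qquad\text{and}\qquad\|f_u\|_2\ge1-1/T.$$

For $t\le T$ we then have $t/\|f_u\|_2\le t+2$ and $\|f_u\|_\infty/\|f_u\|_2\le2T^{-3}\le(t+5)^{-2}$. Apply (8) to $f_u/\|f_u\|_2$ at level $t+2$. ∎

**Proof of Theorem 1.** Apply the PCP theorem to obtain a formula with $N=\mathrm{poly}(n)$ clauses. By duplicating all clauses we may assume $N\ge n$. Set

$$K=\frac{32}{c_0\varepsilon},\qquad T=\Big\lceil\sqrt{K\ln N\ln\ln N}\Big\rceil,\qquad k=\Big\lceil\frac7{c_0}\ln T\Big\rceil,\qquad p_0=e^{-(T+7)^2/2}.$$

Then $R=8^k=T^{O(1)}$. Draw $M=\lceil8(R^2+5)/p_0\rceil$ independent uniform vectors $\xi_1,\dots,\xi_M\in\{\pm1\}^R$. Equip $\mathcal V_k$ with the $Q=N^kM$ tests $\phi\mapsto\langle f_u,\xi_j\rangle$, and apply Lemma 1.

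*Size.* For large $N$ we have $T\le\ln N$ and $k\le(8/c_0)\ln T$, so $k\ln N\le\varepsilon T^2/4$. Since $m=2N^kM$ and $T^2/2\le\ln M\le T^2/2+O(T)$, it follows that

$$T^2/2\le\ln m\le(1+\varepsilon)T^2/2.\tag{9}$$

The space $\mathcal V_k$ is described by at most $(8N)^k$ variables and equations. The running time is therefore $n^{O(\log\log n)}$.

*Completeness.* A satisfying assignment gives a unit vector whose tables are basis vectors. Every test has value $\pm1$ on it, so the sample is realizable by Lemma 1(a).

*Soundness.* Affine halfspaces cut out at most $2\sum_{i\le R}\binom{2^R-1}{i}\le2^{R^2}$ subsets of $\{\pm1\}^R$ (Cover, 1965). By the Chernoff bound, a fixed subset of measure $p\ge p_0$ receives fewer than $Mp/2$ of the $\xi_j$ with probability at most $e^{-Mp/8}\le e^{-R^2-5}$. Thus, with probability at least $1-e^{-5}>0.99$, every halfspace of measure $p\ge p_0$ receives at least $Mp/2$ of them.

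Assume this event, and let the formula be far. By Lemma 3, for every unit $\phi$ and every $0\le t\le T-1$, at least $\frac M2e^{-(t+8)^2/2}$ tests have value at least $t+1$. In either alternative of Lemma 1(b),

$$\widehat L_{r,t\theta}(\boldsymbol w)\ge\frac{e^{-(t+8)^2/2}}{4N^k}\ge\frac{e^{-t^2/2}}{4N^ke^{8T+32}}.$$

For large $N$ the last denominator is at most $e^{\varepsilon T^2/2}\le m^\varepsilon$. By (9), also $(1-\varepsilon)\sqrt{2\ln m}\le(1-\varepsilon/2)T\le T-1$. This proves (2).

Finally, an algorithm as in the last sentence of the theorem would decide 3SAT: run it a constant number of times on the sample and check its outputs. ∎

## C PROOFS OF THEOREM 2 AND COROLLARY 1

**Proof of Theorem 2.** Let $\alpha=\varepsilon/2$ and $\delta=(\ln n)^{-2}$, with $n$ large. As in Dinur & Steurer (2014), take a Moshkovitz–Raz game of soundness $(\ln n)^{-\alpha/(2C)}$ and repeat it a constant number of times. In polynomial time this gives a game with $\ln|\Sigma|\le(\ln n)^\alpha$. Its value is $1$ if the formula is satisfiable and at most $\delta$ otherwise.

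*Reducing the left degree.* Let $E$ be the edge set and $D=\lceil|\Sigma|/\delta^2\rceil$. Choose a prime $p$ between $\max(D,|E|)$ and twice that number. For each $e\in E$ and $(c,c')\in\mathbb F_p^2$, create a copy of the left endpoint $u$ of $e$. Give this copy $D$ edges. Its $j$-th edge copies edge number $((c+jc')\bmod p)\bmod\deg u$ at $u$.

For uniform $(c,c')$ these edges are pairwise independent, and each equals any given edge at $u$ with probability at most $2/\deg u$. Fix a right labeling. For each left label, the fraction of satisfied edges at the copy has variance at most $1/D$, and mean at most twice the corresponding fraction at $u$. The expected largest deviation from the mean, over all labels, is at most $\sqrt{|\Sigma|/D}\le\delta$. Averaging over $e$, the new game has soundness $3\delta$. It has left degree $D$ and keeps perfect completeness.

*The tests.* Let $\mathcal V$ consist of all families $\phi=(f_v)$, with one vector $f_v\in\mathbb R^\Sigma$ for each right vertex. Put $\|\phi\|^2=\mathbb E_v\|f_v\|_2^2$, where $v$ is the right endpoint of a uniform edge; isolated vertices are discarded. Set

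$$s=\lfloor(\ln n)^{1-\alpha}\rfloor,\qquad h=\lceil\log_2|\Sigma|\rceil+1.$$

There are two kinds of tests.

1. For every $v$, include $\langle f_v,\xi\rangle$ for all $\xi$ in a $2s$-wise independent family of uniform sign vectors. The standard construction from polynomials over a binary field has size at most $(2|\Sigma|)^{2s}$.
2. For every left vertex $u$, consider all sequences of $s$ edges $e_j=(u,v_j)$, labels $b_j$ and signs $\xi_j$, with repetitions allowed. Include $\frac1h\sum_j\xi_jf_{v_j}(b_j)$ if each $a\in\Sigma$ satisfies $\pi_{e_j}(a)=b_j$ for at most $h$ indices $j$.

Each left vertex contributes at most $(2D|\Sigma|)^s$ tests. Since $s\ln(2D|\Sigma|)=O(\ln n)$, the system can be built in polynomial time.

*Completeness.* Given a labeling that satisfies every edge, let $f_v$ be the basis vector of the label of $v$. Then $\|\phi\|=1$, and tests of the first kind have value $\pm1$. In a test of the second kind, the $j$-th term is nonzero only if $b_j=\pi_{e_j}(a_u)$, which happens at most $h$ times. So $\phi$ passes.

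*Soundness.* Suppose the value is at most $3\delta$ and $\|\phi\|=1$. We show that some test has absolute value at least $\sqrt s/(4h)$. We may assume that all tests of the first kind have absolute value at most $\sqrt s/4$. Their second moment then gives $\|f_v\|_2^2\le s/16$.

In the expansion of their $2s$-th moment, every term has nonnegative expectation. Keeping the terms in which $s$ distinct labels each occur twice,

$$\mathbb E\langle f_v,\xi\rangle^{2s}\ge\frac{(2s)!}{2^ss!}\sum_{b_1,\dots,b_s\text{ distinct}}\ \prod_jf_v(b_j)^2\ge\Big(\frac s3\Big)^s\big(\|f_v\|_2^2-s\|f_v\|_\infty^2\big)_+^s.$$

The left side is at most $(s/16)^s$, so $\|f_v\|_2^2\le\frac14+s\|f_v\|_\infty^2$.

Call $v$ *heavy* if $\|f_v\|_\infty\ge1/(2\sqrt s)$. Every other vertex has $\|f_v\|_2^2\le1/2$. Hence $1\le\frac12+\frac s{16}\Pr[v\text{ is heavy}]$, and a uniform edge ends at a heavy vertex with probability at least $8/s$.

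Label each $v$ by a coordinate $b_v$ that maximizes $|f_v|$. For a left vertex $u$, let $q_u$ be the fraction of its edges that end at heavy vertices. Let $g_u$ be the largest fraction of its edges satisfied by a single left label. Since $\mathbb Eq_u\ge8/s$ and $\mathbb Eg_u\le3\delta$, some $u$ has $g_u<\delta s\,q_u$.

Draw $s$ edges $e_j=(u,v_j)$ independently and uniformly from those that join this $u$ to heavy vertices. A fixed left label satisfies each with probability at most $\delta s$. It therefore satisfies $h$ or more of them with probability at most $(\delta s^2)^h\le2^{-h}<1/|\Sigma|$. By a union bound, some outcome, with the labels $b_{v_j}$, is admissible for a test of the second kind. Choosing $\xi_j=\operatorname{sign}f_{v_j}(b_{v_j})$ gives this test a value of at least $\sqrt s/(2h)$.

*Conclusion.* The sample size $m=2Q$ is $n^{O(1)}$, and $\sqrt s/(4h)=\Omega\big((\ln n)^{1/2-3\varepsilon/4}\big)$. For large $n$ this exceeds $t+1$, where $t=(\ln m)^{1/2-\varepsilon}$. Lemma 1 with $T=\lceil t\rceil$ completes the proof. ∎

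**Proof of Corollary 1.** Use the points $\pm\boldsymbol p_i$ from the proof of Lemma 1. If $\mathcal V=\{0\}$, the formula is unsatisfiable and can be rejected directly. Otherwise, (3) shows that the half-width is at most $1$ when some vector passes. It is at least $(1-\eta)G$ when every unit vector has a test of absolute value at least $G$.

The proof of Theorem 2 gives $G=t+1$, and then $(1-\eta)G>t$. The proof of Theorem 1, with Lemma 3 applied at level $T$, gives $G=T$ with probability at least $0.99$. In that case $(1-\eta)G>T-1\ge(1-\varepsilon)\sqrt{2\ln m}$. ∎

## D PROOF OF PROPOSITION 2

We reduce from the NP-complete Partition problem: given $\boldsymbol c\in\mathbb Z^n$, decide whether $\langle\boldsymbol v,\boldsymbol c\rangle=0$ for some $\boldsymbol v\in\{\pm1\}^n$. Write inputs as $(x_0,\boldsymbol x')$, and let $\boldsymbol e_j$ be the standard basis vectors. Class 1 consists of $(1,\boldsymbol 0)$, $(1,\pm\boldsymbol c)$ and $(2,\pm\boldsymbol e_j)$ for all $j$. Class 2 is the point $(1,2\boldsymbol e_1)$, and class 3 is the point $(1,-2\boldsymbol e_1)$.

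Suppose $\boldsymbol v$ is a solution, chosen with $v_1=1$. The scores $x_0$, $\langle\boldsymbol v,\boldsymbol x'\rangle$ and $-\langle\boldsymbol v,\boldsymbol x'\rangle$ give every point the margin $1/\sqrt{n+1}$.

Conversely, suppose all margins equal some $r>0$. Let $i\in\{2,3\}$ be the highest-scoring wrong class at $(1,\boldsymbol 0)$, and let $(w_0,\boldsymbol w')$ be the unit vector in the direction of $\boldsymbol w_1-\boldsymbol w_i$. Then $w_0=r$.

The region where $i$ is preferred to the other wrong class is invariant under positive scaling, and its complement is convex. It contains $(1,\boldsymbol 0)$, so it contains at least one point from each pair $(2,\pm\boldsymbol e_j)$ and $(1,\pm\boldsymbol c)$. The margins at these points give $|w'_j|=r$ for every $j$, and $\langle\boldsymbol w',\boldsymbol c\rangle=0$. Thus $\boldsymbol w'/r$ solves the Partition instance. ∎
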